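# The Price of Separate Streams in Digital Over-the-Air Vector Computation: A Square-Root Law for the Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** VecComp computes $L$ functions over $L$ spatial streams by designing one constellation per stream. We ask how much transmit power this separation costs when the functions act on separate, incompressible data. For $K$ nodes with $Q$-ary inputs, the best stream-by-stream design needs power $\Theta(K^{Q-3})$ for both the maximum and the median, although its semidefinite relaxation predicts constant power. Under joint design the two functions behave differently. The median gains at most a factor $O(\log K)$, whatever $L$ is. The power for the maximum falls to roughly its square root once $L\gg\log K$, with no feedback and no loss of worst-case accuracy. For $\log K\ll L=K^{o(1)}$, we determine its exponent to within $1/4$. If the receiver also wants the number of nodes attaining the maximum, the exponent is exactly $(Q-3)/2-1/Q$.

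## I. Introduction

Digital over-the-air computation (OAC) uses constellations whose superposition identifies the value of a function. VecComp, by Razavikia, da Silva Jr. and Fischione [1], applies this principle to vector functions. Beamforming turns a fading MIMO channel into $L$ parallel adder channels, and each output receives its own stream and its own constellation.

This makes the design complexity linear in $L$, and [1] compares VecComp with a joint $L$-dimensional design on that ground. We ask what the separation costs in *power*. Joint design obviously helps when outputs repeat one another or differ in difficulty. We therefore study the case in which it appears to have nothing to exploit: the same function applied to $L$ separate data coordinates.

### A. Literature Review

ChannelComp [2] formulates scalar constellation design as a nonconvex quadratic program and relaxes it to a semidefinite program (SDP). VecComp solves one such program per stream. For continuous encoders and functions of two additive statistics, Razavikia [3] obtains an exact convex formulation in one channel use. To our knowledge, neither the growth in $K$ of the optimal power for the maximum and median nor the gain from joint design has been determined.

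The standard non-interactive way to compute these functions exactly is to deliver the histogram, using orthogonal waveforms [4], [5] or lattice codes [6]. The maximum is known to be easier than the median when nodes hear one another [7], [8]. In our model they do not.

Several earlier ideas enter our proofs. Our scalar design is a planar analogue of a $B_h$ set [9]. Wagstaff *et al.* [10] cancel common inputs to bound the dimension of continuous sum-decompositions of the scalar maximum. Our converses use this cancellation for vector inputs and node-dependent encoders. Our construction draws on coding for memories with stuck cells [11], on the freedom to choose among algebraic representations of a source symbol [12], and on Gale's evenness condition for cyclic polytopes [13].

### B. Our Contributions

- **Optimal stream-by-stream power:** We determine the optimum of VecComp's nonconvex program for the maximum and the median up to constant factors. The SDP underestimates it by a factor $\Theta(K^{Q-3})$.
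- **No polynomial gain for the median:** Stream-by-stream design is optimal within a factor $O(\log K)$ for every $L$.
- **A square-root law for the maximum:** We construct a joint constellation that roughly halves the power exponent. No design that delivers the histograms can do so.
- **Converses for arbitrary encoders:** For $\log K\ll L=K^{o(1)}$, our exponent is within $1/4$ of optimal for the maximum, and optimal for the maximum with its multiplicity. There is no polynomial gain when $L=o(\log K)$.

### C. Document Organization

Section II states the problem. Section III analyzes stream-by-stream design, and Section IV joint design. Section V evaluates the exponents, and Section VI concludes. Proofs are in the Appendix.

### D. Notation

We fix $Q\ge4$ and write $\mathcal Q=\{0,\dots,Q-1\}$, $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean unless indicated, logarithms are natural, and $\mathbb C^L$ is identified with $\mathbb R^{2L}$. Asymptotic statements refer to $K\to\infty$, and constants may depend on $Q$.

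## II. System Model and Problem Formulation

### A. System Model

The input is a matrix $\mathbf S\in\mathcal Q^{K\times L}$ whose row $\mathbf s_k$ is held by node $k$. The node applies an encoder $\mathscr E_k:\mathcal Q^L\to\mathbb C^L$. As in the inexact setup of [1], after fading compensation the computation point (CP) observes $\mathbf r(\mathbf S)+\mathbf e$, where $\mathbf e$ is a residual error and

$$\mathbf r(\mathbf S)=\sum_{k=1}^K\mathscr E_k(\mathbf s_k).$$

The CP wants $\mathbf f(\mathbf S)$, whose entry $f_\ell(\mathbf S)$ is a function $f$ of column $\ell$. We consider three functions:

- $\max$, the largest entry;
- $\mathrm{med}$, the $\lceil K/2\rceil$-th largest entry;
- $\mathrm{cmax}$, the *counted maximum*, which is the largest entry together with the number of nodes holding it.

### B. Problem Formulation

Let $\gamma(u,v)=|u-v|^2$ for $\max$ and $\mathrm{med}$, as in [1], and let $\gamma(u,v)=\mathbb 1\{u\ne v\}$ for $\mathrm{cmax}$. A design is *valid* if

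$$\|\mathbf r(\mathbf S)-\mathbf r(\mathbf S')\|^2\ \ge\ \sum_{\ell=1}^L\gamma\big(f_\ell(\mathbf S),f_\ell(\mathbf S')\big)\quad\text{for all }\mathbf S,\mathbf S'.\tag{1}$$

Nearest-point decoding is then exact on every input whenever $\|\mathbf e\|<1/2$. The *power* of a design is

$$P=\frac1{KL}\sum_{k=1}^K\mathbb E\|\mathscr E_k(\mathbf a)\|^2,\qquad \mathbf a\text{ uniform on }\mathcal Q^L.\tag{2}$$

This is the squared Frobenius norm of the constellation used in [1], normalized per point and per stream. Let $P_L(f)$ be the least power of a valid design. For $L=1$ this is the inexact design problem of [1], whose optimal margin is $1/(KQP_1(f))$.

**Remark 1.** VecComp requires stream $\ell$ alone to supply the $\ell$-th term of (1). Its optimal power is therefore exactly $P_1(f)$. Letting stream $\ell$ depend on the other columns does not help, since fixing those columns leaves a valid scalar design and (2) averages over them. Thus $P_L\le P_1$, and $P_1/P_L$ is the price of separate streams.

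All our converses use the following observation.

**Replacement rule.** *If row $k$ is the same in $\mathbf S$ and $\mathbf S'$, then replacing it in both by any common row leaves $\mathbf r(\mathbf S)-\mathbf r(\mathbf S')$ unchanged.*

## III. Stream-by-Stream Design

### A. Optimal Power

The first lemma packs $D$ integer counters into $n$ real dimensions.

**Lemma 1.** *For integers $D>n\ge1$ and $M\ge1$, there is a real $n\times D$ matrix $\mathbf\Phi$, with entries of magnitude at most $6^{D/n}M^{D/n-1}$, such that $\|\mathbf\Phi\mathbf c\|\ge1$ for every nonzero $\mathbf c\in\mathbb Z^D$ with $\|\mathbf c\|_\infty\le M$.*

*Proof.* See Appendix A.

Applying the lemma to the histogram gives an order-optimal scalar design.

**Theorem 1.** *For each of the three functions, $P_1(f)=\Theta(K^{Q-3})$. For $\max$ and $\mathrm{med}$, the SDP relaxation of $P_1(f)$ has value $(Q^2-1)/12$.*

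*Proof.* See Appendix B.

On a single stream, the maximum is thus as expensive as the whole histogram, although it takes only $Q$ values. No rounding of the SDP solution can avoid this cost.

### B. When Are Separate Streams Enough?

**Theorem 2.** *There is $c>0$ such that, for all large $K$ and every $L$,*

$$P_L(\mathrm{med})\ \ge\ \frac{c\,K^{Q-3}}{\min\{L,\log K\}}.$$

*Proof.* See Appendix C.

**Remark 2.** Suppose a design keeps two inputs at distance at least one whenever some column histogram differs. After scaling by $Q\sqrt L$ it is valid for the median. It therefore needs power at least $K^{Q-3-o(1)}$ when $L=K^{o(1)}$.

## IV. Joint Design for the Maximum

Our main result is the following.

**Theorem 3.** *Let $L=L(K)$.*

*(a) If $L=o(\log K)$, then $P_L(\max)$ and $P_L(\mathrm{cmax})$ are both $K^{Q-3+o(1)}$.*

*(b) If $L/\log K\to\infty$ and $L=K^{o(1)}$, then*

$$P_L(\mathrm{cmax})=K^{\frac{Q-3}{2}-\frac1Q+o(1)},\tag{3}$$

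$$K^{\left(\frac{Q-5}{2}\right)_+-o(1)}\ \le\ P_L(\max)\ \le\ K^{\left(\frac{Q-5}{2}+\frac14\right)_++o(1)}.\tag{4}$$

*(c) The upper bounds in (b) hold whenever $L/\log K\to\infty$, with one encoder common to all nodes. Uniformly over all $L$, we have $P_L(\max)\ge K^{(Q-7)/2-o(1)}$.*

*Proof.* See Appendix F.

The next two subsections give the ingredients.

### A. Converse

For $b\in\mathcal Q$, define

$$w(b)=\begin{cases}Q-1-b,& f=\max,\\ Q-1-b+\mathbb 1\{b\ge1\},& f=\mathrm{cmax}.\end{cases}$$

**Proposition 1.** *Let $f\in\{\max,\mathrm{cmax}\}$, $L\le K$ and $m=\lfloor K/L\rfloor$. For $\mathbf b$ uniform on $\mathcal Q^L$,*

$$8QK^2L\,P_L(f)+2\ \ge\ \mathbb E\Big[(m/Q)^{\frac1L\sum_{\ell}w(b_\ell)}\Big].\tag{5}$$

*Proof.* See Appendix D.

For small $L$, the single point $\mathbf b=\mathbf 0$, of probability $Q^{-L}$, determines the exponent in (5). For $L\gg\log K$, typical points determine it, and $w(0)=Q-1$ is replaced by the mean of $w$.

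### B. Construction

Give column $\ell$ the integer *registers* $(\ell,1),\dots,(\ell,Q-1)$. A vector $\mathbf y$ of register values *represents* $\mathbf a\in\mathcal Q^L$ if, for every $\ell$,

$$y(\ell,q)=0\ \text{ for }q>a_\ell,\qquad y(\ell,a_\ell)>0\ \text{ if }a_\ell\ge1.\tag{6}$$

For $\mathrm{cmax}$, we also require the positive values in (6) to equal a fixed constant $\kappa$.

A sum of representations of the $K$ rows determines $\mathbf f(\mathbf S)$. Indeed, the last nonzero register of a column marks its maximum. For $\mathrm{cmax}$, that register holds $\kappa$ times the multiplicity. If all registers of a column vanish, then all $K$ entries are zero.

Condition (6) leaves the registers below $a_\ell$ free, and for a typical row these are about half of all registers. A node can fill them so that its representation lies in a fixed subspace of about half the dimension. Neither the CP nor the other nodes need to know which registers were free.

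**Lemma 2.** *Let $\mu=\frac{Q-1}2+\frac14$ for $\max$, and $\mu=\frac{Q-1}2+\frac{Q-1}Q$ for $\mathrm{cmax}$. For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $L$, there are an integer $\kappa\ge1$ and an integer matrix $\mathbf G$ with*

$$D\le(\mu+Q\epsilon)L+O(\sqrt L)$$

*columns and the following property. All but a fraction $\exp(-c_\epsilon L)$ of the vectors $\mathbf a\in\mathcal Q^L$ have a representation $\mathbf G\mathbf z(\mathbf a)$, where $\mathbf z(\mathbf a)\in\mathbb Z^D$ and $\|\mathbf z(\mathbf a)\|_\infty\le\exp(O(\sqrt L\log L))$.*

*Proof.* See Appendix E.

The node transmits $\mathbf z(\mathbf a)$, packed by Lemma 1. The exceptional vectors use a second, stronger layer, so that (1) holds on every input.

**Remark 3.** The gain relies on the average in (2). Under the peak constraint $\|\mathscr E_k(\mathbf a)\|^2\le LP$, the family $\mathcal F_{\mathbf 0}$ of Appendix D forces $P\ge K^{Q-3-o(1)}$ whenever $L=K^{o(1)}$. In our design, the strong points form a fraction at most $K^{-Q}$ of the constellation. If each row is uniform, then the probability that any node uses one is at most $K^{1-Q}$, however the rows are correlated.

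## V. Numerical Illustration

The table evaluates the proved exponents of $K$ for $\log K\ll L=K^{o(1)}$.

| $Q$ | Stream-by-stream, all three functions | Joint, median | Joint, counted maximum | Joint, maximum |
|---|---|---|---|---|
| 4 | 1 | 1 | 0.25 | 0 |
| 8 | 5 | 5 | 2.375 | between 1.5 and 1.75 |
| 16 | 13 | 13 | 6.4375 | between 5.5 and 5.75 |

For the eight-level maximum, one of the functions simulated in [1], the power falls from $\Theta(K^5)$ to at most $K^{1.75+o(1)}$. These are asymptotic statements, and we do not claim a gain for small networks.

## VI. Conclusion

The maximum and the median have the same scalar power, up to constants, and the same SDP value. Separate streams are nearly optimal for the median, but for long vectors they cost the maximum a factor $K^{Q/2+O(1)}$. The exponent is exact for the counted maximum. The gap of $1/4$ in (4), the regime $L=\Theta(\log K)$, and efficient decoding of the joint constellation remain open.

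## Appendix

### A. Proof of Lemma 1

Draw the entries of $\mathbf\Phi$ independently and uniformly from $[-\alpha,\alpha]$, where $\alpha=6^{D/n}M^{D/n-1}$. If $\|\mathbf c\|_\infty=j$, then each coordinate of $\mathbf\Phi\mathbf c$ lies in $(-1,1)$ with probability at most $1/(\alpha j)$, independently of the others. There are at most $2D(3j)^{D-1}$ such integer vectors. The failure probability is therefore at most

$$\sum_{j=1}^M\frac{2D(3j)^{D-1}}{(\alpha j)^n}\le\frac{2D\,3^{D-1}M^{D-n}}{6^DM^{D-n}}<1.\qquad\blacksquare$$

### B. Proof of Theorem 1

Apply Lemma 1 with $D=Q-1$, $n=2$ and $M=K$. Encode $0$ as zero, and encode $q\ge1$ as $Q$ times column $q$ of $\mathbf\Phi$. Different histograms are then at distance at least $Q$. The design is valid and has power $O(K^{Q-3})$.

For $\max$ and $\mathrm{cmax}$, the lower bound is the term $b=0$ of (5) with $L=1$. For $\mathrm{med}$, it is Theorem 2 with $L=1$. Both are proved below without using Theorem 1.

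The SDP variable is the Gram matrix of the constellation points, so the relaxation is the same problem with a signal space of unrestricted dimension. For $\max$ and $\mathrm{med}$, and any $L$, the rows other than $k$ can be fixed so that $\mathbf f(\mathbf S)=\mathbf s_k$. Hence, for independent uniform $\mathbf a,\mathbf a'$ and in any dimension,

$$\mathbb E\|\mathscr E_k(\mathbf a)\|^2\ge\tfrac12\mathbb E\|\mathscr E_k(\mathbf a)-\mathscr E_k(\mathbf a')\|^2\ge\tfrac12\mathbb E\|\mathbf a-\mathbf a'\|^2=L\,\frac{Q^2-1}{12}.\tag{7}$$

For $L=1$, equality holds when the nodes send $a-(Q-1)/2$ on mutually orthogonal axes. This satisfies (1), because an order statistic changes by at most the largest change in an entry. $\blacksquare$

### C. Proof of Theorem 2

We first prove a packing bound that is uniform in $L$.

**Lemma 3.** *Consider a design of power $P$, a random input $\mathbf S$ each of whose rows is uniform, a discrete random variable $U$, and $\delta>0$. Call a set of inputs a* cluster *if its members are all possible under one value of $U$ and their received points have pairwise squared distances at most $\delta L$. If every cluster has at most $\exp(CL)$ members, then*

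$$\exp\big(H(\mathbf S\mid U)/L\big)\le2\pi e^{C+1}\big(1+2K^2P/\delta\big).$$

*Proof.* Round $\mathbf r(\mathbf S)/\sqrt{\delta/2}$ to the nearest point $\mathbf J\in\mathbb Z^{2L}$. The inputs possible under given $U$ and $\mathbf J$ form a cluster, so $H(\mathbf S\mid U)\le H(\mathbf J)+CL$. By Cauchy–Schwarz, $\mathbb E\|\mathbf r(\mathbf S)\|^2\le K^2LP$, and thus $\mathbb E\|\mathbf J\|^2\le4K^2LP/\delta+L$. Add to $\mathbf J$ an independent vector uniform on $[-\frac12,\frac12]^{2L}$. The sum has differential entropy $H(\mathbf J)$, so the Gaussian maximum-entropy bound gives $H(\mathbf J)\le L\log\big(2\pi e(1+2K^2P/\delta)\big)$. $\square$

Call the first $t=\lceil K/2\rceil$ nodes active. Generate the columns independently as follows. Choose one of the $\binom{t+Q-1}{Q-1}$ nonincreasing sequences in $\mathcal Q^t$ uniformly, and assign it to the active nodes by a uniform permutation. Give the inactive nodes independent uniform symbols.

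The uniform law on histograms is invariant under relabeling the symbols. So every entry, and hence every row, is uniform. Let $U$ consist of the permutations and the inactive rows. Then

$$H(\mathbf S\mid U)=L\log\binom{t+Q-1}{Q-1}.$$

Take two inputs with the same $U$. In any column where they differ, their $j$-th largest active entries differ for some $j\in[t]$. Set $t-j$ inactive entries of that column to $Q-1$ and the rest to $0$, which is possible because $K-t\ge t-1$. The median is now the $j$-th largest active entry. The replacement rule allows this in all columns at once. By (1), the squared distance between the two inputs' received points is at least the number of columns in which they differ.

For $\delta=1/(2L)$, clusters are therefore singletons. For $\delta=1/\log K$, they have at most $2^L(K+1)^{Q\delta L}=\exp(O(L))$ members. In both cases Lemma 3 gives $P=\Omega(\delta K^{Q-3})$. $\blacksquare$

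### D. Proof of Proposition 1

Fix a valid design of power $P$ and disjoint groups $\mathcal K_1,\dots,\mathcal K_L$ of $m$ nodes each. For $\mathbf b\in\mathcal Q^L$, let $\mathcal F_{\mathbf b}$ be the set of inputs in which each column $\ell$

- equals $b_\ell$ outside $\mathcal K_\ell$, and
- is, on $\mathcal K_\ell$, a nonincreasing sequence drawn from the $w(b_\ell)+1$ largest symbols.

Then

$$|\mathcal F_{\mathbf b}|=\prod_\ell\binom{m+w(b_\ell)}{w(b_\ell)}\ge(m/Q)^{\sum_\ell w(b_\ell)}.\tag{8}$$

Suppose $\mathbf S,\mathbf S'\in\mathcal F_{\mathbf b}$ differ in column $\ell$. Let $k$ be the first node of $\mathcal K_\ell$ at which they differ, say with $v=s_{k,\ell}>s'_{k,\ell}$. Then $v\ge b_\ell$, with equality possible only for $\mathrm{cmax}$.

The earlier nodes of $\mathcal K_\ell$ have identical rows in the two inputs, so we replace these rows by zero. Column $\ell$ of $\mathbf S$ now has maximum $v$, while in column $\ell$ of $\mathbf S'$ all entries on $\mathcal K_\ell$ are below $v$. If $v>b_\ell$, the maxima differ. If $v=b_\ell$, the numbers of entries equal to $v$ differ. In both cases $f_\ell$ differs, so the received points of $\mathcal F_{\mathbf b}$ are at mutual distance at least one.

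Let $\rho_{k,\mathbf b}$ be the largest norm transmitted by node $k$ on $\mathcal F_{\mathbf b}$, and let $\rho_{\mathbf b}=\sum_k\rho_{k,\mathbf b}$. Comparing volumes of balls in $\mathbb R^{2L}$ gives

$$|\mathcal F_{\mathbf b}|^{1/L}\le(2\rho_{\mathbf b}+1)^2\le8\rho_{\mathbf b}^2+2.\tag{9}$$

Row $k$ can differ from $\mathbf b$ only in one fixed coordinate. Bounding the maximum by a sum over the $Q$ values of that coordinate gives $\mathbb E\rho_{k,\mathbf b}^2\le Q\,\mathbb E\|\mathscr E_k(\mathbf a)\|^2$. By Cauchy–Schwarz, $\mathbb E\rho_{\mathbf b}^2\le QK^2LP$. Averaging (9) and using (8) proves (5). $\blacksquare$

### E. Proof of Lemma 2

*Layout.* Let $B$ be the least even integer with $B^2\ge L$. Pad $\mathbf a$ to length $B^2$ with the symbol $Q-1$; the padding registers are discarded at the end. Divide the columns into $B$ blocks of $B$ columns, and pair the columns within each block.

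Number the $N=(Q-1)B$ registers of a block by $1,\dots,N$, pair after pair. A pair $(\ell,\ell')$ is listed in the order

$$(\ell,1),\dots,(\ell,Q-1),\ (\ell',Q-1),\dots,(\ell',1).$$

In block $i$, let $\mathcal Z_i$ and $\mathcal T_i$ be the positions that (6) requires to be zero and positive, respectively. Each pair contributes to $\mathcal Z_i$ one interval, possibly empty, of length $2(Q-1)-a_\ell-a_{\ell'}$.

*Heavy blocks.* Define the demand of block $i$ by

$$d_i=\begin{cases}|\mathcal Z_i|+\#\{\text{pairs whose interval has odd length}\},&f=\max,\\ |\mathcal Z_i|+|\mathcal T_i|,&f=\mathrm{cmax}.\end{cases}$$

Changing a symbol to $Q-1$ never increases a demand. To bound upper tails, we may therefore treat all $B^2$ symbols as independent and uniform. Then $d_i$ is a sum of $B/2$ independent terms in $[0,2Q]$. Two i.i.d. integers have an odd sum with probability at most $1/2$, so $\mathbb E d_i\le\mu B$ for both functions.

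Put $d=\lceil(\mu+\epsilon)B\rceil$ and $\tau=\lceil\epsilon B\rceil$. Call block $i$ *heavy* if $d_i\ge d$. By Hoeffding's inequality, this has probability at most $\exp(-\epsilon^2B/Q^2)$. The blocks are independent, so for large $L$ the probability that more than $\tau$ are heavy is at most

$$2^B\exp(-\epsilon^3B^2/Q^2)\le\exp(-c_\epsilon L),\qquad c_\epsilon=\epsilon^3/(2Q^2).$$

It remains to represent every $\mathbf a$ with at most $\tau$ heavy blocks.

*The matrix.* Let $\Delta=N!$ and $\kappa=\Delta^2$. The vector $\mathbf z$ lists the coefficients of integer polynomials $v_1,\dots,v_B$ of degree less than $d$ and $u_1,\dots,u_N$ of degree less than $\tau$. At position $j$ of block $i$, set

$$(\mathbf G\mathbf z)(i,j)=v_i(j)+\Delta\,u_j(i).\tag{10}$$

This integer matrix does not depend on $\mathbf a$. It has $D=Bd+N\tau\le(\mu+Q\epsilon)B^2+QB$ columns, and $B^2=L+O(\sqrt L)$.

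*Interpolation.* Let $\mathcal J\subseteq[N]$, and let $\eta_j$, $j\in\mathcal J$, be integers. There is an integer polynomial of degree less than $|\mathcal J|$ that takes the values $\Delta\eta_j$ on $\mathcal J$. This follows from Lagrange's formula, because each denominator $\prod_{j'\in\mathcal J\setminus\{j\}}(j-j')$ divides $(j-1)!(N-j)!$, which divides $\Delta$. The coefficients have magnitude at most $\exp(O(N\log N))\max_j|\eta_j|$. For empty $\mathcal J$ we take the zero polynomial.

*Step 1: heavy blocks.* For each $j$, interpolate $u_j(i)=\Delta\,\mathbb 1\{j\in\mathcal T_i\}$ at the heavy indices $i$, of which there are at most $\tau$. Set $v_i=0$ for those indices. On a heavy block, (10) then equals $\kappa\,\mathbb 1\{j\in\mathcal T_i\}$, as required.

*Step 2: the other blocks.* Here $d_i<d$, and the polynomials $u_j$ are already fixed. For $\mathrm{cmax}$, interpolate

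$$v_i(j)=\Delta\big(\Delta\,\mathbb 1\{j\in\mathcal T_i\}-u_j(i)\big),\qquad j\in\mathcal Z_i\cup\mathcal T_i.$$

Then (10) is $0$ on $\mathcal Z_i$ and $\kappa$ on $\mathcal T_i$.

For $\max$, first interpolate $v_i^0(j)=-\Delta u_j(i)$ on $\mathcal Z_i$. Let $p_i(x)$ be the product $\prod_{j\in\mathcal Z_i}(x-j)$, with one factor repeated for each interval of odd length. Each interval now contributes an even number of factors, and these all have the same sign at any point outside that interval. So $p_i$ has degree $d_i$, vanishes on $\mathcal Z_i$, and is at least one at every other integer. Set

$$v_i=v_i^0+\lambda_ip_i,\qquad\lambda_i=1+\max_{j\in[N]}|v_i^0(j)+\Delta u_j(i)|.$$

Then (10) is zero on $\mathcal Z_i$ and positive elsewhere in the block.

*Size.* Each coefficient is obtained by a bounded number of successive interpolations, evaluations on $[N]$, and multiplications by $\Delta$ or $p_i$. Each of these increases magnitudes by a factor at most $\exp(O(N\log N))$. Since $N=O(\sqrt L)$, the bound on $\|\mathbf z(\mathbf a)\|_\infty$ follows. $\blacksquare$

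### F. Proof of Theorem 3

*Part (a).* The term $\mathbf b=\mathbf 0$ in (5) is $Q^{-L}(m/Q)^{Q-1}=K^{Q-1-o(1)}$. Together with $P_L\le P_1$ and Theorem 1, this proves (a).

*Lower bounds in (b).* By Jensen's inequality, the right side of (5) is at least $(m/Q)^{\mathbb E w(b_1)}$, where $m=K^{1-o(1)}$. The mean of $w$ is $(Q-1)/2$ for $\max$, and $(Q-1)/2+(Q-1)/Q$ for $\mathrm{cmax}$. Dividing by $8QK^2L$ gives the stated exponents. The positive part in (4) follows from (7).

*Upper bounds.* Concatenating valid designs for disjoint sets of columns gives a valid design whose power is a weighted average of their powers. Let $L_0=\lceil(\log K)^{3/2}\rceil$. Any $L>2L_0$ is a sum of lengths in $[L_0,2L_0]$, so we may assume that $L\le2L_0$ and $L/\log K\to\infty$.

Fix $\epsilon$ and apply Lemma 2, appending zero columns to $\mathbf G$ if necessary so that $D\ge2L+1$. Call $\mathbf a$ *regular* if the lemma provides $\mathbf z(\mathbf a)$. Our range of $L$ gives $\|\mathbf z(\mathbf a)\|_\infty\le R$ for an integer $R=K^{o(1)}$. For large $K$, the irregular vectors form a fraction at most $K^{-Q}$. Let $\mathbf h(\mathbf a)\in\{0,1\}^{(Q-1)L}$ indicate the registers $(\ell,a_\ell)$ with $a_\ell\ge1$. The vector $\kappa\mathbf h(\mathbf a)$ always represents $\mathbf a$.

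Apply Lemma 1 twice with $n=2L$. Obtain $\mathbf\Phi$ for dimension $D$ and $M=2KR$, and $\mathbf\Psi$ for dimension $(Q-1)L$ and $M=K$. Let $\rho$ be the largest value of $\|\mathbf\Phi\mathbf z(\mathbf a)\|$ over regular $\mathbf a$. Then

$$\rho^2\le K^{D/L-2+o(1)},\qquad\|\mathbf\Psi\mathbf h(\mathbf a)\|^2\le K^{Q-3+o(1)}.$$

Every node uses the encoder

$$\mathscr E(\mathbf a)=Q\sqrt L\times\begin{cases}\mathbf\Phi\,\mathbf z(\mathbf a),&\mathbf a\text{ regular},\\(2K\rho+1)\,\mathbf\Psi\,\mathbf h(\mathbf a),&\text{otherwise}.\end{cases}$$

For an input $\mathbf S$, let $\bar{\mathbf z}$ be the sum of $\mathbf z(\mathbf s_k)$ over its regular rows, and let $\bar{\mathbf h}$ be the sum of $\mathbf h(\mathbf s_k)$ over its other rows. The vector $\mathbf G\bar{\mathbf z}+\kappa\bar{\mathbf h}$ is a sum of representations, so it determines $\mathbf f(\mathbf S)$. If $\mathbf f(\mathbf S)\ne\mathbf f(\mathbf S')$, one of two cases therefore occurs.

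1. If $\bar{\mathbf h}\ne\bar{\mathbf h}'$, the received distance is at least $Q\sqrt L\big((2K\rho+1)-2K\rho\big)=Q\sqrt L$.
2. Otherwise $0<\|\bar{\mathbf z}-\bar{\mathbf z}'\|_\infty\le2KR$, and the distance is $Q\sqrt L\,\|\mathbf\Phi(\bar{\mathbf z}-\bar{\mathbf z}')\|\ge Q\sqrt L$.

The right side of (1) never exceeds $Q^2L$, so the design is valid. Its power is at most

$$Q^2\rho^2+K^{-Q}Q^2(2K\rho+1)^2K^{Q-3+o(1)}\le K^{D/L-2+o(1)}\le K^{(\mu-2)_++Q\epsilon+o(1)}.$$

Since $\epsilon$ is arbitrary, the upper bounds follow.

*Uniform lower bound in (c).* Let $g=\lceil\log K\rceil$, $\theta=Q/g$ and $m=\lfloor K/g\rfloor$, with $K$ large enough that $\theta<1$. Fix $g$ disjoint groups of $m$ consecutive nodes, and generate the columns independently as follows.

With probability $1-\theta$, a column is *informative*. Choose a group and a symbol $b$ independently and uniformly. Put $b$ outside the group, and put a uniform nonincreasing sequence over $\{b,\dots,Q-1\}$ on the group. The probability that the column is informative and that a given entry has a given value is at most $(1-\theta)(1/Q+1/g)\le1/Q$.

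With the remaining probability $\theta$, we can therefore draw the entries independently from laws that make each entry uniform overall. Every row is then uniform.

Let $U$ record which columns are informative, their groups and symbols $b$, and all entries of the other columns. As in (8),

$$H(\mathbf S\mid U)\ge(1-\theta)L\,\frac{Q-1}2\log(m/Q).$$

Suppose two inputs with the same $U$ agree in rows $1,\dots,k-1$, and replace these rows by zero. Any column in which their $k$-th rows differ is informative and has node $k$ in its group. Its maximum is now the entry of node $k$. By (1), the squared received distance is at least the Hamming distance between the two $k$-th rows.

Within a cluster, once the earlier rows are given, row $k$ thus lies in a Hamming ball of radius $\delta L$. Such a ball has at most $(eQ/\delta)^{\delta L}$ points. For $\delta=1/(K\log K)$, a cluster has at most $(eQ/\delta)^{K\delta L}=\exp(O(L))$ members. Lemma 3 now gives

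$$1+2K^3P\log K\ \ge\ K^{(Q-1)/2-o(1)}$$

uniformly in $L$, which is the claimed bound. $\blacksquare$
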